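# On the Exact Sample Deficiency of the CP-based Matched Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two classes of order-$k$ tensors with opposite rank-one means $\pm\mathbf M$ and i.i.d. standard Gaussian noise. The CP-based matched filter classifies using the best rank-one approximation of the label-weighted sample mean. We determine how much any other classifier can gain over it. We assume that $k\ge2$ and $\|\mathbf M\|$ are fixed, that the sample size $n$ and the mode dimensions grow proportionally, and that the signal is strictly above the threshold for learning. The gain is then worth a bounded number of samples, which we compute in closed form by finding the exact $1/n$ gap to the minimax error. For equal mode dimensions, $k\ge3$ and $\|\mathbf M\|\ge2$, the filter with one additional sample asymptotically beats every classifier. The results concern the exact rank-one approximation and make no claim about running time.

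## 1. Introduction

When tensor data have a low-rank mean, a classifier can denoise its weights with a tensor decomposition. Anonymous (n.d.), hereafter [S], studies the simplest such method, the CP-based matched filter. That work derives the limiting error from the spiked tensor formulas of Seddik et al. (2021) and finds a large gain over vectorizing the data. It gives no lower bound, so it leaves open whether a better classifier could gain much more.

Existing results compare methods at leading order. Chen et al. (2024) obtain convergence rates for CP discriminant analysis. Lesieur et al. (2017) and Barbier et al. (2017) compute limiting Bayes errors for spiked tensors. For symmetric tensors, Jagannath et al. (2020) prove that maximum likelihood attains the optimal limiting correlation. Azaïs et al. (2026) give non-asymptotic error bounds for the symmetric model.

Agreement at leading order still allows two methods to differ by $o(n)$ samples. The classical finer measure is the *deficiency* of Hodges & Lehmann (1970): the number of additional samples that one method needs to match another. Here the number of parameters is proportional to $n$, the estimator is inconsistent, and for $k\ge3$ its objective has exponentially many critical points. We show that *its deficiency is nevertheless finite, and often less than one*.

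In the Gaussian rank-one model of §3, our contributions are as follows.

1. We compute the $1/n$ gap between the filter's error and the minimax error, and hence the deficiency. This holds for every fixed $k\ge2$, all positive dimension ratios and every signal strength above an explicit threshold (Theorem 5.1).
2. For equal dimensions and $k\ge3$, we bound the deficiency by $4/\|\mathbf M\|^2$ throughout that range (Corollary 5.2).
3. We check that below the threshold no classifier asymptotically beats chance (Proposition 5.3).

To our knowledge, the first two have no precedent, even for matrices. The proofs use the Kac–Rice method, as developed for random tensors by Auffinger et al. (2013), Ben Arous et al. (2019) and Dartois & McKenna (2024). The idea of studying a Gibbs measure on a band around a critical point, by a conditional second moment, comes from Subag (2017). We need a $1/n$ term of that measure, and we obtain it from a four-replica computation and analytic continuation.

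**Notations:** $\varphi$ is the standard Gaussian density and $Q$ its tail function. The $r$-th elementary symmetric polynomial is $e_r$, with $e_r=0$ for $r>k$. Products such as $\tau R$ of vectors in $\mathbb R^k$ are coordinatewise. We set $\det_+\boldsymbol B=\det\boldsymbol B$ if $\boldsymbol B\succ0$, and $\det_+\boldsymbol B=0$ otherwise. Constants $c,C>0$ do not depend on the dimension.

## 2. Tensor operations

Fix unit vectors $v_j\in\mathbb R^{p_j}$ and let $\mathbf V=\bigotimes_{j=1}^kv_j$. Every tensor splits orthogonally as $\mathbf T=\sum_{S\subseteq[k]}\mathbf T_S$. The part $\mathbf T_S$ is orthogonal to $v_j$ in the modes $j\in S$ and parallel to $v_j$ in the others. Write $\mathbf T_\perp=\mathbf T-\mathbf T_\emptyset$ and $\mathbf T_{\ge2}=\sum_{|S|\ge2}\mathbf T_S$.

The point $(v_j)$ is critical for $(x_j)\mapsto\langle\mathbf T,\bigotimes_jx_j\rangle$ on the product of unit spheres exactly when $\mathbf T=\lambda\mathbf V+\mathbf Y$ with $\mathbf Y=\mathbf Y_{\ge2}$. The Hessian there is $\boldsymbol A-\lambda\boldsymbol I$. The symmetric matrix $\boldsymbol A$ has zero diagonal blocks and off-diagonal blocks $\mathbf Y_{\{i,j\}}$ of size $(p_i-1)\times(p_j-1)$.

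## 3. Data model

We observe labels $y_i\in\{\pm1\}$ and tensors
$$\mathbf X_i=y_i\mathbf M+\mathbf Z_i,\qquad \mathbf M=\Delta\mathbf U,\qquad \mathbf U=\bigotimes_{j=1}^ku_j,\qquad i\in[n].$$
The $u_j\in\mathbb R^{p_j}$ are unit vectors, and all noise entries are i.i.d. $\mathcal N(0,1)$. Put $p=\sum_jp_j$, $c_j=p_j/p$ and $\beta=\Delta\sqrt{n/p}$. A sufficient statistic is
$$\mathbf W=\frac1{\sqrt{np}}\sum_iy_i\mathbf X_i=\beta\mathbf U+\frac{\mathbf Z}{\sqrt p},$$
where $\mathbf Z$ is standard Gaussian.

Let $\lambda\mathbf V$, with $\lambda>0$ and $\|\mathbf V\|=1$, be the best rank-one approximation of $\mathbf W$. The CP-based matched filter of [S] labels a test tensor $\tilde{\mathbf X}$ by $\operatorname{sign}\langle\mathbf V,\tilde{\mathbf X}\rangle$. Its error,
$$\mathcal E_{\rm CP}(n)=\mathbb E\,Q(\Delta\langle\mathbf U,\mathbf V\rangle),$$
does not depend on $\mathbf U$.

Let $\mathcal E^*(n)$ be the minimax error over $\mathbf U$, for a test point with a uniform label. The minimum is over all classifiers, including those that know $\Delta$. The Bayes rule for independent uniform $u_j$ is rotation invariant, so it has constant risk. Hence $\mathcal E^*(n)$ equals its error, and we use this prior throughout.

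**Assumption 3.1.** The order $k\ge2$ and $\Delta>0$ are fixed. As $p\to\infty$, each $c_j$ and $\beta$ converge to finite positive limits.

## 4. Random tensor theory

For $t>0$, let $\tau_j=\tau_j(t)>0$ solve $t\tau_j(1+\tau_j)=c_j$. Define
$$\beta(t)^2=t\prod_j(1+\tau_j),\qquad \lambda(t)=\sqrt t\Big(1+\sum_j\tau_j\Big),\qquad q_j=(1+\tau_j)^{-1/2},$$
$$a=\prod_jq_j,\qquad b_j=\frac{\tau_j}{1+2\tau_j},\qquad \kappa=\sum_jb_j .$$
This reparametrizes the equations of Seddik et al. (2021), whose $g_j$ is $-\sqrt t\,\tau_j$.

The function
$$h(\tau)=\tau(1+\tau)\log(1+1/\tau)-\tau=\int_0^1\frac{\tau(1-s)}{\tau+s}\,ds$$
increases from $0$ to $1/2$. Jensen's inequality gives
$$h(\tau)\ \ge\ \eta(\tau):=\frac{3\tau}{2+6\tau}\ \ge\ \frac{\tau}{1+2\tau}.\tag{1}$$
Let $t_c=\inf\{t:\sum_jh(\tau_j(t))<1\}$. For $t>t_c$, (1) gives $\kappa<1$. Also,
$$\frac{d\log\beta(t)^2}{d\log t}=1-\kappa,\qquad \frac{d\lambda(t)}{d\log t}=\frac{\sqrt t}2(1-\kappa).$$
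So $\beta(t)$ and $\lambda(t)$ increase on $(t_c,\infty)$. Denote their limits at $t_c$ by $\beta_c$ and $\lambda_c$.

For matrices, $t_c=0$ and $\beta_c=(c_1c_2)^{1/4}$. For $k=3$ and equal ratios, $\beta_c\approx1.2066$. The phrase "$\beta>\beta_c$" always refers to the limiting values. In that case we evaluate all the quantities above at the solution $t>t_c$ of $\beta(t)=\beta$.

Choose signs so that $m_j=\langle u_j,v_j\rangle$ is nonnegative for $j\ge2$.

**Proposition 4.1.** *Under Assumption 3.1 with $\beta>\beta_c$, the event*
$$\mathcal G=\{|\lambda-\lambda(t)|\le p^{-1/3},\ |m-q|\le p^{-1/3}\}$$
*has probability at least $1-C\exp(-cp^{1/3})$. Here $t$ and $q$ are computed from the finite-$p$ values of $c_j$ and $\beta$.*

*Proof.* See Appendix A.2. □

The limits are those of Seddik et al. (2021). We include a proof because we need this range of $\beta$ and error probabilities much smaller than $1/p$.

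## 5. Main results

**Theorem 5.1 (Exact deficiency).** *Under Assumption 3.1 with $\beta>\beta_c$, for every fixed integer $\ell$,*
$$n\big(\mathcal E_{\rm CP}(n+\ell)-\mathcal E^*(n)\big)\longrightarrow\frac{\Delta a\,\varphi(\Delta a)\,\kappa}{2(1-\kappa)}\,(\mathfrak d-\ell),$$
*where, at the limiting parameters,*
$$\boxed{\ \mathfrak d=\frac1{\Delta^2a^2\kappa}\left(e_2(b)+\frac{3e_3(b)}{1-\kappa}\right).\ }$$

*Proof.* See Appendix A.4. □

The theorem gives both a lower bound and an improvement. If $\ell>\mathfrak d$, then for large $p$ no classifier trained on $n$ samples matches the worst-case error of the filter trained on $n+\ell$. If $\ell<\mathfrak d$, the Bayes rule is strictly better than that filter. Since $\mathfrak d>0$, the filter is not exactly minimax for large $p$.

**Corollary 5.2 (One more sample).** *Suppose in addition that $c_j\to1/k$ for every $j$, so that all $\tau_j$ have the same limit $\tau$. Then*
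$$\mathfrak d=\frac{(k-1)\,\tau(1+\tau)^k}{2\Delta^2(1+2\tau)\big(1-(k-2)\tau\big)}.\tag{2}$$
*For all $\beta>\beta_c$, we have $\mathfrak d<9/(4\Delta^2)$ if $k=3$, and $\mathfrak d<4/\Delta^2$ if $k\ge4$. In particular, if $k\ge3$ and $\Delta\ge2$, then $\mathcal E_{\rm CP}(n+1)<\mathcal E^*(n)$ for all large $p$.*

*Proof.* See Appendix A.5. □

Matrices behave differently. For $k=2$, (2) is finite at every $\beta>\beta_c$, but it diverges as $\beta\downarrow\beta_c$.

The next statement shows that the theorem covers the whole informative range, except possibly the critical point itself. It is the analogue of the threshold results cited in §1.

**Proposition 5.3.** *Under Assumption 3.1 with $\beta<\beta_c$, we have $\mathcal E^*(n)\to1/2$.*

*Proof.* See Appendix A.5. □

Consequently, the cubic formulas quoted in [S] for $\beta>2/\sqrt3\approx1.155$ cannot describe the global best approximation when $\beta<\beta_c$.

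## 6. Numerical values

The table evaluates (2) for $k=3$. It reports the asymptotic formula, not simulations.

| $\beta$ | $\downarrow\beta_c$ | $1.5$ | $2$ | $\sqrt{30}$ |
|---|---|---|---|---|
| alignment $q_j$ | 0.803 | 0.905 | 0.953 | 0.994 |
| $\Delta^2\mathfrak d$ | 2.17 | 0.358 | 0.125 | 0.0116 |

The last column corresponds to Figures 1 and 2 of [S], where $n=200$, $p_j=20$ and $\Delta=3$. There the formula values the best possible improvement at about $0.0013$ samples.

## 7. Concluding remarks

In the Gaussian rank-one model above threshold, the supervised method of [S] can be improved by exactly $\mathfrak d$ samples, in the sense of Theorem 5.1. The statement is statistical: for $k\ge3$, no polynomial-time method is known to compute $\mathbf V$ in this regime. We have not treated clustering, higher ranks or the case $\beta=\beta_c$.

## References

Anonymous. On learning from tensor-structured data: a random tensor theory approach. Manuscript, n.d. [S]

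Auffinger, A., Ben Arous, G., and Černý, J. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 66, 2013.

Azaïs, J.-M., Dalmao, F., and De Castro, Y. Non-asymptotic tail bounds for the Kostlan–Shub–Smale field: tensor PCA and spherical $k$-spin complexity. arXiv:2606.17665, 2026.

Barbier, J., Macris, N., and Miolane, L. The layered structure of tensor estimation and its mutual information. *Allerton Conference*, 2017.

Ben Arous, G., Mei, S., Montanari, A., and Nica, M. The landscape of the spiked tensor model. *Comm. Pure Appl. Math.*, 72, 2019.

Chen, E., Han, Y., and Li, J. High-dimensional tensor classification with CP low-rank discriminant structure. arXiv:2409.14397, 2024.

Dartois, S. and McKenna, B. Injective norm of real and complex random tensors I. arXiv:2404.03627, 2024.

Hodges, J. L. and Lehmann, E. L. Deficiency. *Ann. Math. Statist.*, 41, 1970.

Jagannath, A., Lopatto, P., and Miolane, L. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*, 30, 2020.

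Lesieur, T., Miolane, L., Lelarge, M., Krzakala, F., and Zdeborová, L. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.

Seddik, M. E. A., Guillaud, M., and Couillet, R. When random tensors meet random matrices. arXiv:2112.12348, 2021.

Subag, E. The geometry of the Gibbs measure of pure spherical spin glasses. *Invent. Math.*, 210, 2017.

Talagrand, M. *Spin Glasses: A Challenge for Mathematicians*. Springer, 2003.

## A. Proofs

### A.1. Two auxiliary lemmas

**Lemma A.1.** *For $t>t_c$ there is $\delta>0$, locally uniform in $t$ and $(c_j)$, such that for all $R\in[0,1)^k$,*
$$(1+\delta)\,t\sum_{r\ge2}e_r(\tau R)+(1-\delta)\sum_j\frac{c_j}2\log(1-R_j^2)\le-\delta|R|^2 .$$

*Proof.* Let $F$ be the left side at $\delta=0$, and put $x_j=\tau_jR_j$. In these variables the Hessian of $F$ at $0$ is $-t(\operatorname{diag}(1/b_j)-\mathbf 1\mathbf 1^\top)$. It is negative definite because $\kappa<1$. Also, $F\to-\infty$ when some $R_j\to1$. By compactness, it suffices to exclude a nonzero maximizer of $F$.

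Such a maximizer has all coordinates positive, since $\partial_jF>0$ when $R_j=0$ and $R\ne0$. Put $\mu=\prod_j(1+x_j)>1$. Stationarity reads
$$\mu=(1+x_j)^2\nu_j,\qquad \nu_j=1+\frac{R_j(1+x_jR_j)}{(1+x_j)(1-R_j^2)} .$$
Write $\eta_j=\eta(\tau_j)$, so that $\sum_j\eta_j<1$ by (1). Dropping indices, we claim that
$$x\le5/4\quad\Longrightarrow\quad\log(1+x)\le\eta\log\big((1+x)^2\nu\big).\tag{3}$$
The conclusion is equivalent to $\log\nu\ge\frac23R\log(1+x)/x$. Use $\log\nu\ge2(\nu-1)/(\nu+1)$ and $\log(1+x)/x\le(1+x)^{-1/2}\le1$. It then suffices that
$$(3-R)(1+xR)\ge2\sqrt{1+x}\,(1-R^2).$$
With $x'=\min(x,1)$ we have $2\sqrt{1+x}\le2+x'$. The inequality $(3-R)(1+x'R)\ge(2+x')(1-R^2)$ is affine in $x'$ and holds at $x'=0$ and $x'=1$. This proves (3).

If $\mu\le5$, every $x_j\le\sqrt5-1<5/4$. Summing (3) gives $\log\mu\le(\sum_j\eta_j)\log\mu$, a contradiction.

Suppose that $\mu>5$, and order the modes so that $\tau_1\ge\tau_2\ge\cdots$. For $j\ge3$ we have $\eta_j<1/3$. The function $\log(1+\tau)=\log\frac{3-4\eta}{3-6\eta}$ is convex in $\eta$ and vanishes at $0$. At $\eta=1/3$ it equals $\log\frac53<\frac13\log5$. Hence
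$$\log(1+x_j)\le\eta_j\log5\qquad(j\ge3).$$
For $j=1,2$, both $\nu_j$ and $(1+x_j)^2\nu_j$ increase with $R_j$. Apply (3) at the smaller value of $R_j$ where the latter equals $5$. This gives $\log\nu_j\ge(1-2\eta_j)\log5$, and so
$$\log(1+x_j)\le\tfrac12\log\mu-(\tfrac12-\eta_j)\log5\qquad(j=1,2).$$
Summing over $j$ yields $\log\mu\le\log\mu-(1-\sum_j\eta_j)\log5$, again a contradiction. □

Let the $R_j$ be independent inner products of two uniform unit vectors in dimension $p_j-1$ or $p_j-2$. Their joint density $\varrho$ is at most $Cp^{k/2}\prod_j(1-R_j^2)^{(p_j-5)/2}$. For large $p$, the lemma therefore gives
$$\varrho(R)\exp\Big((1+\delta)\,pt\sum_{r\ge2}e_r(\tau_1|R_1|,\dots,\tau_k|R_k|)\Big)\le Cp^{k/2}e^{-\delta p|R|^2}.\tag{4}$$

The next argument is due to Talagrand (2003).

**Lemma A.2.** *Let $\boldsymbol g$ be standard Gaussian, let $\pi$ be a compactly supported probability measure, and let*
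$$L=\int e^{\langle\boldsymbol g,f\rangle-\|f\|^2/2}\,\pi(df).$$
*If $\iint e^{(1+\epsilon)\langle f,f'\rangle}d\pi\,d\pi\le K$ for some $\epsilon>0$, then $\mathbb EL^{-r}\le C(r,K,\epsilon)$ for every $r>0$.*

*Proof.* We have $\mathbb EL=1$, $\mathbb EL^2\le K$ and
$$\mathbb E\|\nabla L\|^2=\iint\langle f,f'\rangle e^{\langle f,f'\rangle}d\pi\,d\pi\le K/\epsilon.$$
By the Paley–Zygmund and Markov inequalities, the set $B=\{L\ge\frac12,\ \|\nabla\log L\|\le C\}$ has probability at least $1/(8K)$. Convexity gives $\log L(\boldsymbol g)\ge-\log2-C\operatorname{dist}(\boldsymbol g,B)$. Gaussian concentration finishes the proof. □

### A.2. Proof of Proposition 4.1

In this subsection, $\lambda$ ranges over a compact interval $[\lambda_0,\lambda_1]\subset(\lambda_c,\infty)$, and $t>t_c$ is defined by $\lambda(t)=\lambda$. We write $t_*$ for the solution of $\beta(t_*)=\beta$, and take the interval to contain $\lambda(t_*)$ in its interior. Set
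$$\Omega(\lambda)=t\,e_2(\tau)+\sum_jc_j\log\big(\sqrt t(1+\tau_j)\big),\qquad\Psi(\lambda)=\frac t2\Big(1-\sum_jh(\tau_j)\Big)>0 .$$
Substituting $c_j=t\tau_j(1+\tau_j)$ shows that
$$\Omega-\frac{\lambda^2}2+\frac12\sum_jc_j(1-\log c_j)=-\Psi .\tag{5}$$
Under $\mathbb E_0$, the coordinates of $\mathbf Y$ are i.i.d. $\mathcal N(0,1/p)$.

**Lemma A.3.** *Every moment of $D=e^{-p\Omega}\det_+(\lambda\boldsymbol I-\boldsymbol A)$ is bounded under $\mathbb E_0$, uniformly in $p$ and $\lambda$. The same holds for blocks of sizes $p_j-2$.*

*Proof.* Let $d_j=\sqrt t(1+\tau_j)$. Draw independent vectors $\zeta_j\sim\mathcal N(0,\boldsymbol I/(pd_j))$, and put $r_j=\|\zeta_j\|^2$. When $\lambda\boldsymbol I-\boldsymbol A\succ0$, the Gaussian integral formula gives
$$\det(\lambda\boldsymbol I-\boldsymbol A)^{-1/2}\ge c\prod_jd_j^{-p_j/2}\;\mathbb E_\zeta\exp\Big(p\sum_{i<j}\zeta_i^\top\mathbf Y_{\{i,j\}}\zeta_j-\frac p2\sum_j(\lambda-d_j)r_j\Big).$$
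Restrict the expectation to the event $\max_j|r_j-\sqrt t\,\tau_j|\le p^{-1/2}$, which has probability at least $c$. The first term in the exponent has variance $p\,e_2(r)$ over $\mathbf Y$. Since $\lambda-d_j=\sqrt t\sum_{i\ne j}\tau_i$, on this event
$$e_2(r)-\sum_j(\lambda-d_j)r_j=-t\,e_2(\tau)+O(1/p).$$
Thus $D\le CL^{-2}$, where $L$ is as in Lemma A.2 with $f=\sqrt p\,(\zeta_i\otimes\zeta_j)_{i<j}$.

For two independent draws, $\langle f,f'\rangle$ equals $pt\,e_2(\tau R)$ up to factors $1+o(1)$ in its coefficients. So (4) verifies the hypothesis of Lemma A.2. □

**The data seen from $\mathbf V$.** For later use, we include $\ell\ge0$ additional training samples that are not used to compute $\mathbf V$. Their sufficient statistic is $\mathbf X'=\sqrt\ell\,\Delta\mathbf U+\mathbf Z'$. Under $\mathbb E_0$, let $\mathbf X'$ be standard Gaussian and independent of $\mathbf Y$.

Write a possible value of $\mathbf U$ as
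$$\mathbf x=\bigotimes_j(m_jv_j+s_jw_j),\qquad s_j=\sqrt{1-m_j^2},$$
where $w_j\perp v_j$ is a unit vector. Under the prior, the $w_j$ are uniform and independent of $m$. The density of $m$ is a constant of order $p^{k/2}$ times $\prod_js_j^{p_j-3}$. Put $\alpha=\beta\prod_jm_j$ and $\theta_j=s_j^2/m_j^2$, and define
$$\Phi(\lambda,m)=\lambda\alpha-\frac{\alpha^2}2\Big(1+\sum_j\theta_j\Big)+\sum_jc_j\log s_j,\qquad\mathcal I=\Psi-\Phi,$$
extended by continuity to $m_j=0$. Finally, let
$$\boldsymbol g=(\sqrt p\,\mathbf Y,\mathbf X'),\qquad f_{\mathbf x}=(\sqrt p\,\beta\,\mathbf x_{\ge2},\ \sqrt\ell\,\Delta\,\mathbf x),\qquad L_{\mathbf x}=e^{\langle\boldsymbol g,f_{\mathbf x}\rangle-\|f_{\mathbf x}\|^2/2}.$$
At $\mathbf W=\lambda\mathbf V+\mathbf Y$, the likelihood ratio of $\mathbf U=\mathbf x$ against pure noise is $\exp\big(p\lambda\alpha-\frac p2\alpha^2(1+\sum_j\theta_j)\big)L_{\mathbf x}$.

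Now apply the area formula (Kac–Rice) to the map $((v_j),\lambda,\mathbf Y)\mapsto\mathbf W$. Its Jacobian is $|\det(\lambda\boldsymbol I-\boldsymbol A)|$. We bound the contribution of the global maximum by that of all local maxima. The volume of the spheres, multiplied by the null density of the value $\lambda$ and of a zero gradient, is
$$\prod_j\operatorname{vol}(S^{p_j-1})\Big(\frac p{2\pi}\Big)^{(p-k+1)/2}e^{-p\lambda^2/2}\le C\sqrt p\,\prod_j(e/c_j)^{p_j/2}\,e^{-p\lambda^2/2}.$$
Together with (5), this gives
$$\mathbb E\big[F\,1_{\lambda\in[\lambda_0,\lambda_1]}\big]\le Cp^{(k+1)/2}\iint e^{-p\mathcal I}\prod_js_j^{-3}\;\mathbb E_w\mathbb E_0[D\,L_{\mathbf x}F]\;dm\,d\lambda\tag{6}$$
for every nonnegative rotation-invariant function $F$ of the data, $\mathbf U$ and $\mathbf V$.

**Lemma A.4.** *We have $\mathcal I(\lambda,m)\ge c\big(|\lambda-\lambda(t_*)|^2+|m-q(t_*)|^2\big)$, locally uniformly in $\beta>\beta_c$ and $(c_j)$.*

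*Proof.* If some $m_j=0$, then $\Phi\le0<\Psi$. Otherwise, completing the square gives
$$2\Phi=H(\theta)-\Big(1+\sum_j\theta_j\Big)\Big(\alpha-\frac{\lambda}{1+\sum_j\theta_j}\Big)^2,$$
where
$$H(\theta)=\frac{\lambda^2}{1+\sum_j\theta_j}+\sum_jc_j\log\frac{\theta_j}{1+\theta_j}.$$
We have $H(\tau(t))=2\Psi>0$, whereas $\limsup H\le0$ at the boundary of $(0,\infty)^k$, including infinity. So $H$ is maximized at a critical point.

The critical points are the $\theta=\tau(t')$ with $\lambda(t')=\lambda$. The value at such a point is $t'(1-\sum_jh(\tau_j(t')))$. It is positive only if $t'>t_c$, which forces $t'=t$. Thus $\tau(t)$ is the unique maximizer.

The Hessian there is
$$t\left[\frac{2}{1+\sum_j\tau_j}\mathbf 1\mathbf 1^\top-\operatorname{diag}\frac{1+2\tau_j}{\tau_j(1+\tau_j)}\right].$$
It is negative definite, because $2\tau_j(1+\tau_j)/(1+2\tau_j)=\tau_j+b_j$ and $\kappa<1$.

The square can vanish only if $\alpha>0$. For such $\alpha$, on the curve $\theta=\tau(t)$, it equals $t(\beta/\beta(t)-1)^2$. Since $\beta'(t)>0$, the function $\mathcal I$ has a single zero, and its Hessian there is positive definite. Compactness concludes. □

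**End of the proof.** Tilting by $L_{\mathbf x}$ shifts $\boldsymbol A$ only on the span of $w_1,\dots,w_k$, each embedded in its own block. Let $\boldsymbol A'$ be the compression of $\boldsymbol A$ to the orthogonal complement of that span. The Fischer and Hadamard inequalities give
$$\det\nolimits_+(\lambda\boldsymbol I-\boldsymbol A)\le\lambda^k\det\nolimits_+(\lambda\boldsymbol I-\boldsymbol A').$$
Hence $\mathbb E_0[DL_{\mathbf x}]\le C$ by Lemma A.3. Also $\prod_js_j^{-3}\le Ce^{C\mathcal I}$. So (6) and Lemma A.4 show that, on $\{\lambda\in[\lambda_0,\lambda_1]\}$, the pair $(\lambda,m)$ has Gaussian tails of scale $p^{-1/2}$ around $(\lambda(t_*),q(t_*))$.

It remains to show that $\lambda$ lies in this interval. Its mean at signal strength $\beta'$ is continuous in $\beta'$ and lies in $[\beta',\beta'+C]$. By Gaussian concentration, a fixed deviation from the mean has probability at most $2e^{-cp}$. This handles the upper endpoint if $\lambda_1$ is large.

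For the lower endpoint, fix $\lambda'\in(\lambda_0,\lambda(t_*))$ and $\beta_1>\max(\beta,\lambda')$, and enlarge $\lambda_1$ if needed. For large $p$, the mean cannot equal $\lambda'$ at any $\beta'\in[\beta,\beta_1]$, since concentration would contradict the tail bound just proved. It exceeds $\lambda'$ at $\beta_1$, and hence also at $\beta$. Therefore $\mathbb P(\lambda<\lambda_0)\le e^{-cp}$. □

### A.3. The posterior around the CP solution

From now on $t=t_*$, and we condition on $\mathcal G$. This changes every classification error by $o(1/p)$.

Let $\pi_\lambda$ be the following law of $\mathbf x$. The $w_j$ are uniform, and $m$ has density proportional to $e^{p\Phi}\prod_js_j^{-3}$ on $|m-q|\le p^{-1/3}$. The posterior expectation is then
$$\langle\cdot\rangle=\frac1L\int(\cdot)\,L_{\mathbf x}\,\pi_\lambda(d\mathbf x),\qquad L=\int L_{\mathbf x}\,\pi_\lambda(d\mathbf x).$$
By (6) and Lemma A.4, every nonnegative invariant function $F$ of the data satisfies
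$$\mathbb E[F\mid\mathcal G]\le C\sup_\lambda\mathbb E_0[DLF].\tag{7}$$
Here and below, $\lambda$ ranges over its window in $\mathcal G$. All limits are proved along arbitrary sequences of such $\lambda$, so they are uniform.

Let $\xi$ be an independent standard Gaussian tensor in $\mathbf V^\perp$, and write $a_{\mathbf x}=\langle\mathbf x,\mathbf V\rangle$. On the support of $\pi_\lambda$, we have $a_{\mathbf x}\to a$ uniformly. Define
$$J=e^{-\Delta^2/2}\int\sinh\big(\Delta\langle\mathbf x_\perp,\xi\rangle\big)\,L_{\mathbf x}\,\pi_\lambda(d\mathbf x),\qquad k_0=\Delta^2a^2e^{-\Delta^2a^2}.$$

**Lemma A.5.** *Under $\mathbb E_0$, the second moment and all negative moments of $L$ are bounded. The variable $\sqrt p\,J$ is bounded in $L^{2+\epsilon}$ for some $\epsilon>0$. Moreover,*
$$\mathbb E_0\big|\,pt\,\mathbb E_\xi J^2-k_0\Gamma L^2\,\big|\to0,\qquad\Gamma=\frac{\Delta^2a^2\kappa}{1-\kappa}(\mathfrak d+\ell).$$

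*Proof.* For $z\in\mathbb C$, obtain $L^z$ and $J^z$ by multiplying the degree-$r$ Hermite components in $(\boldsymbol g,\xi)$ by $z^r$. For independent $\mathbf x,\mathbf x'\sim\pi_\lambda$, put
$$\Lambda=\langle f_{\mathbf x},f_{\mathbf x'}\rangle,\qquad K=e^{-\Delta^2(a_{\mathbf x}^2+a_{\mathbf x'}^2)/2}\sinh\big(z^2\Delta^2\langle\mathbf x_\perp,\mathbf x'_\perp\rangle\big).$$
For real $z$, Gaussian integration gives
$$\mathbb E_0(L^z)^2=\mathbb Ee^{z^2\Lambda},\qquad\mathbb E_0(J^z)^2=\mathbb E\big[Ke^{z^2\Lambda}\big].$$
For complex $z$, the $L^2$ norms are those at $|z|$.

*Step 1: two replicas.* Given $m$ and $m'$, both $\Lambda$ and $K$ are functions of the overlaps $R_j=\langle w_j,w'_j\rangle$, because
$$\langle\mathbf x,\mathbf x'\rangle=\prod_j(m_jm'_j+s_js'_jR_j).$$
Split them into even and odd parts under $R\mapsto-R$.

The variables $\sqrt{pt}\,\tau_jR_j$ converge to independent centered Gaussians $G_j$ with variances $\tau_j/(1+\tau_j)$. Write $E_r=e_r(G)$ and $\rho=\ell\Delta^2a^2$, and recall that $\beta^2a^2=t$. Uniformly in $m$ and $m'$, we have the joint limits
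$$\Lambda_{\rm ev}\to E_2+\rho,\qquad\sqrt{pt}\,\Lambda_{\rm od}\to E_3+\rho E_1,$$
$$pt\,K_{\rm ev}\to z^2k_0E_2,\qquad\sqrt{pt}\,K_{\rm od}\to z^2k_0E_1.$$
Each left side is bounded by a fixed polynomial in $\sqrt p\,|R|$. In addition,
$$|\Lambda_{\rm ev}|+|\Lambda_{\rm od}|\le C+(1+o(1))\,pt\sum_{r\ge2}e_r(\tau_1|R_1|,\dots,\tau_k|R_k|).$$
By the symmetry of $R$,
$$\mathbb E[Ke^{z^2\Lambda}]=\mathbb E\Big[e^{z^2\Lambda_{\rm ev}}\big(K_{\rm ev}\cosh(z^2\Lambda_{\rm od})+K_{\rm od}\sinh(z^2\Lambda_{\rm od})\big)\Big].$$
So (4) gives $z_0>1$ such that $L^z$ and $\sqrt p\,J^z$ are bounded in $L^2$ for $|z|\le z_0$. Lemma A.2 bounds the negative moments of $L$. Gaussian hypercontractivity gives $\|J\|_{1+z_0^2}\le\|J^{z_0}\|_2$. This proves the moment assertions.

Let $\mathbb E_z$ denote expectation under the law of $G$ tilted by $e^{z^2E_2}$, and set
$$\gamma(z)=z^2k_0\,\mathbb E_z\big[E_2+z^2E_1(E_3+\rho E_1)\big].$$
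The tilted law is Gaussian, with precision matrix $\boldsymbol B-z^2\boldsymbol N$, where $\boldsymbol B=\operatorname{diag}(1+1/\tau_j)$ and $\boldsymbol N=\mathbf 1\mathbf 1^\top-\boldsymbol I$. The matrix $\boldsymbol B^{-1/2}\boldsymbol N\boldsymbol B^{-1/2}$ has nonnegative entries, and its top eigenvalue is below $1$ because $\kappa<1$. Its spectral radius is therefore below $1$. After decreasing $z_0>1$ if necessary, Wick's formula extends $\gamma$ holomorphically to $|z|<z_0$.

*Step 2: four replicas at small $z$.* Define
$$\Theta(z)=pt\,\mathbb E_\xi(J^z)^2-\gamma(z)(L^z)^2.$$
For real $z$ and four independent draws from $\pi_\lambda$,
$$\mathbb E_0\Theta(z)^2=\mathbb E\Big[(pt\,K^{12}-\gamma)(pt\,K^{34}-\gamma)\prod_{1\le i<j\le4}e^{z^2\Lambda^{ij}}\Big].\tag{8}$$
We have $|\Lambda_{\rm ev}|+|\Lambda_{\rm od}|\le C(1+p|R|^2)$, and $\sqrt p\,R$ is sub-Gaussian. For small $z$, Hölder's inequality therefore gives uniform integrability of the exponential factors times any polynomial in the rescaled overlaps. The six rescaled overlap vectors converge to independent copies of $G$.

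Expand all factors of (8) into even and odd parts, and regard each odd factor as an edge on $\{1,2,3,4\}$. Negating all the $w_j$ of one replica preserves the law. So a term has zero expectation unless every vertex has even degree.

Each factor $pt\,K_{\rm od}$ has order $p^{1/2}$, and each $\sinh$ factor has order $p^{-1/2}$. By the degree condition, a term with $r\in\{0,1,2\}$ factors $K_{\rm od}$ needs at least $r$ factors $\sinh$. Terms with more than $r$ tend to zero.

With exactly $r$, the $\sinh$ factors lie on the same edges as the $K_{\rm od}$ factors, with two exceptions. For $r=2$, they may also lie on $\{13,24\}$ or on $\{14,23\}$. These two terms tend to zero, since their limiting integrands are odd in $G^{12}$.

The remaining terms factor in the limit. Hence (8) converges to
$$\big(\mathbb Ee^{z^2(E_2+\rho)}\big)^6\Big(z^2k_0\,\mathbb E_z\big[E_2+z^2E_1(E_3+\rho E_1)\big]-\gamma(z)\Big)^2=0.$$

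*Step 3: continuation to $z=1$.* Consider the scalar functions
$$z\mapsto\mathbb E_0\big[\Theta(z)\operatorname{sign}\Theta(1)\big].$$
They are holomorphic on $|z|<z_0$ and locally bounded uniformly in $p$, by Step 1. They tend to zero on a real interval, by Step 2. Vitali's theorem gives $\mathbb E_0|\Theta(1)|\to0$.

*Step 4: the constant.* At $z=1$, the precision matrix is $\operatorname{diag}(1/b_j)-\mathbf 1\mathbf 1^\top$. The covariance is therefore $\operatorname{diag}(b)+bb^\top/(1-\kappa)$, and $\operatorname{Cov}(E_1,G_j)=b_j/(1-\kappa)$. Wick's formula gives
$$\mathbb E_1E_2=\frac{e_2(b)}{1-\kappa},\qquad\mathbb E_1[E_1E_3]=\frac{3e_3(b)}{(1-\kappa)^2},\qquad\mathbb E_1E_1^2=\frac\kappa{1-\kappa}.$$
Thus $\gamma(1)=k_0\Gamma$. □

### A.4. Proof of Theorem 5.1

Fix $\ell\ge0$. We first compare the filter trained on $n$ samples with the Bayes rule trained on $n+\ell$.

Write the test tensor as $s\mathbf V+\xi$. Relative to the standard Gaussian law, half the difference between the two predictive densities is
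$$\psi(s,\xi)=e^{-\Delta^2/2}\big\langle\sinh\big(\Delta a_{\mathbf x}s+\Delta\langle\mathbf x_\perp,\xi\rangle\big)\big\rangle .$$
The Bayes rule is $\operatorname{sign}\psi$, and the filter is $\operatorname{sign}s$. Hence
$$\mathcal E_{\rm CP}(n)-\mathcal E^*(n+\ell)=\mathbb E[\mathcal X\mid\mathcal G]+o(1/p),\qquad\mathcal X=\int|\psi|\,1_{s\psi<0}\;\varphi(s)\,ds .$$

Put $O=\psi(0,\xi)=J/L$. We have the deterministic bound $\partial_s\psi\ge c>0$. So $\psi(\cdot,\xi)$ has a unique zero $s_0$, and $|s_0|\le C|O|$. The integral defining $\mathcal X$ runs between $0$ and $s_0$, which gives $\mathcal X\le CO^2$.

By (7), Lemmas A.3 and A.5, and Hölder's inequality, for small $\epsilon'>0$,
$$\mathbb E\big[(pO^2)^{1+\epsilon'}\mid\mathcal G\big]\le C\sup_\lambda\mathbb E_0\big[D\,L^{-1-2\epsilon'}(pJ^2)^{1+\epsilon'}\big]\le C.$$
Thus $pO^2$ is uniformly integrable, and $s_0\to0$ in probability.

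Since $DL$ is bounded in $L^{3/2}$, (7) transfers convergence in probability from the null law to the true law. Lemma A.5 and uniform integrability then yield
$$pt\,\mathbb E[O^2\mid\mathcal G]\to k_0\Gamma .\tag{9}$$

Next,
$$\partial_s\psi(0,\xi)=(1+o(1))\,\Delta a\,e^{-\Delta^2a^2/2}\,T,\qquad T=\big\langle e^{-\Delta^2\|\mathbf x_\perp\|^2/2}\cosh(\Delta\langle\mathbf x_\perp,\xi\rangle)\big\rangle .$$
We have $\mathbb E_\xi T=1$, and (4) gives
$$\mathbb E_0\big[L^2\operatorname{Var}_\xi T\big]=\mathbb E\big[e^{\Lambda}\big(\cosh(\Delta^2\langle\mathbf x_\perp,\mathbf x'_\perp\rangle)-1\big)\big]\to0 .$$
So $T\to1$ in probability. Also, the ratio $\partial_s\psi(s,\xi)/\partial_s\psi(0,\xi)$ lies between $e^{-\Delta|s|}$ and $e^{\Delta|s|}$. Integrating between $0$ and $s_0$ therefore gives
$$\mathcal X=\left(\frac{\varphi(0)\,e^{\Delta^2a^2/2}}{2\Delta a}+o_{\mathbb P}(1)\right)O^2,$$
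and the factor in parentheses is bounded.

Combine this with (9), uniform integrability and the identity $pt=n\Delta^2a^2$. We obtain
$$n\big(\mathcal E_{\rm CP}(n)-\mathcal E^*(n+\ell)\big)\to\frac{\varphi(\Delta a)\,\Gamma}{2\Delta a}=\varsigma\,(\mathfrak d+\ell),\qquad\varsigma=\frac{\Delta a\,\varphi(\Delta a)\,\kappa}{2(1-\kappa)}.\tag{10}$$

After shifting $n$, this is the theorem for nonpositive integers. For positive ones, write
$$\mathcal E_{\rm CP}(n+\ell)-\mathcal E^*(n)=\big[\mathcal E_{\rm CP}-\mathcal E^*\big](n+\ell)+\big[\mathcal E_{\rm CP}-\mathcal E^*\big](n)-\big(\mathcal E_{\rm CP}(n)-\mathcal E^*(n+\ell)\big).$$
Three applications of (10) give the limit $\varsigma(\mathfrak d-\ell)$. □

### A.5. Proofs of Corollary 5.2 and Proposition 5.3

**Corollary 5.2.** Substituting $b_j=\tau/(1+2\tau)$ and $a^2=(1+\tau)^{-k}$ gives (2), which increases with $\tau$.

For $k=3$, we have $h(5/9)=\frac{70}{81}\log\frac{14}5-\frac59>\frac13$. Hence $\tau<5/9$ and $\Delta^2\mathfrak d<2.23$.

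For $k\ge4$, (1) gives $(k-2)\tau<2/3$, and so $\tau<1/3$. Therefore
$$\Delta^2\mathfrak d<\frac{1+\frac32\tau}{1+2\tau}\,(1+\tau)^2e^{2/3}<\frac{16}9e^{2/3}<4.$$
The last assertion is Theorem 5.1 with $\ell=1$. □

**Proposition 5.3.** Let $\mathcal Z$ be the marginal likelihood ratio of $\mathbf W$ against pure noise. Let $\mathcal K(n)=\mathbb E\log\mathcal Z$ be the corresponding Kullback–Leibler divergence.

First take $\beta>\beta_c$ and $\ell=0$. With probability tending to one, the window in $\mathcal G$ carries at least half of the posterior mass, and $L\le p$ by (7). Since $\Phi\le\Psi$, on this event
$$\mathcal Z\le Cp^{k/2+1}e^{p\Psi(\lambda)}.$$
We always have $\log\mathcal Z\le p\beta\lambda$, and $\lambda$ is bounded in $L^2$. Hence $\limsup\mathcal K(n)/p\le\Psi(\lambda(t))$. This bound tends to zero as $\beta\downarrow\beta_c$.

The increment $\delta_n=\mathcal K(n+1)-\mathcal K(n)$ is the mean divergence of the predictive law of $y_{n+1}\mathbf X_{n+1}$ from pure noise. It equals $\Delta^2/2$ minus the conditional mutual information between that sample and $\mathbf U$. It is therefore nondecreasing in $n$, and $\delta_n\le\mathcal K(n')/(n'-n)$ for $n'>n$.

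Now suppose that $\beta<\beta_c$. Choose $n'$ with signal strength $\beta'>\beta_c$, let $p\to\infty$, and then let $\beta'\downarrow\beta_c$. This gives $\delta_n\to0$. Pinsker's inequality, applied to both classes, yields $1-2\mathcal E^*(n)\le\sqrt{2\delta_n}\to0$. □
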